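# Limits of Mamba in Approximate Dynamic Programming: Randomized Space Lower Bounds for Longest Increasing Subsequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba replaces the growing cache of a Transformer with a fixed-size state. This saves memory on local dynamic programming (DP) problems, but the Longest Increasing Subsequence (LIS) problem is not local. We ask: *can a small state solve LIS if the answer only has to be approximately right on most inputs?* Worst-case lower bounds do not address this question. It concerns the randomized streaming complexity of approximating LIS, for which the best lower bound, dating from 2007, is about $\varepsilon^{-1}\log n$ bits at length $n$ and relative error $\varepsilon$. We prove two unconditional lower bounds. First, every sufficiently small constant $\varepsilon$ requires $(\log n)^{\Omega(1/\varepsilon)}$ bits, so no fixed power of $\log n$ suffices for all accuracies. Second, the required memory grows doubly exponentially in $\varepsilon^{-1/3}$, and reaches $n^{\Omega(1/\log\log n)}$ already at $\varepsilon=\Theta((\log\log n)^{-3})$. Both bounds hold for all randomized one-pass algorithms with two-sided error. They therefore apply to Mamba at any depth and with any amount of Chain of Thought.

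## 1 Introduction

Mamba (Gu and Dao, 2023) summarizes its context in a state that does not grow during inference. Ren, Li and Liu (2024) asked when this design gives real savings. They constructed Mamba models of size $O(T)$ for DP problems whose Chain of Thought (CoT) has length $T$, and smaller models for DP problems with a locality property. LIS is their example of a problem without locality. It is also their main CoT experiment, in which Mamba has lower test accuracy than a Transformer of similar size.

Their constructions do not show that a large state is necessary. For exact LIS, necessity follows from communication complexity (Gopalan et al., 2007; Sun and Woodruff, 2007). One might still hope to recover the savings by tolerating a small relative error.

This possibility is much harder to exclude. Deterministic one-pass algorithms that approximate LIS on every input need $\widetilde\Theta(\sqrt n)$ bits (Gopalan et al., 2007; Gál and Gopalan, 2007; Ergün and Jowhari, 2008). But a model evaluated by test accuracy may fail on some inputs, so the relevant measure is randomized complexity. Chakrabarti (2012) showed that the communication problems behind the deterministic lower bounds are easy for randomized protocols. Determining the randomized complexity is a long-standing open problem (Saks and Seshadhri, 2013; Andoni et al., 2022). To our knowledge, the best lower bound is essentially $\Omega(\varepsilon^{-1}\log n)$, due to Sun and Woodruff (2007). There was also a reason for optimism: $n-\mathrm{LIS}$ can be approximated with only $O(\varepsilon^{-1}\log^2 n)$ bits (Saks and Seshadhri, 2013).

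We show that LIS itself admits no such algorithm. Our results are as follows:

- At constant relative error $\varepsilon\le1/64$, every recurrent model needs $(\log n)^{\Omega(1/\varepsilon)}$ bits of state (Section 3).
- As $\varepsilon$ decreases, the state must grow to $2^{2^{\Omega(\varepsilon^{-1/3})}}$ bits, until it reaches $n^{\Omega(1/\log\log n)}$ (Section 3).
- Both bounds follow from an amplification theorem, which repeatedly multiplies the memory requirement while nearly preserving the approximation gap (Section 4).

## 2 Preliminaries

**Mamba layer:** In the notation of Ren et al., a layer updates a matrix $\mathbf H_i\in\mathbb R^{d_h\times d}$ by

$$\mathbf H_i=\widetilde{\mathbf A}_i\odot\mathbf H_{i-1}+\mathbf b_i(\boldsymbol\Delta_i\odot\mathbf x_i)^{\top},$$

with coefficients computed from the current input $\mathbf x_i$. A model with $\ell$ layers and $p$-bit entries thus retains $\ell d d_hp$ bits. Convolution buffers of constant length add $O(\ell dp)$ bits.

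**Recurrent model:** An *$S$-bit recurrent model* reads $x\in[n]^n$ from left to right. It keeps at most $S$ bits between input symbols and computes its answer from its final state. Its updates may be arbitrary functions of the state, the current symbol, the position and a free random string. This covers randomized one-pass algorithms. It also covers Mamba with greedy or sampled CoT tokens, generated after or between the input symbols.

**Approximate LIS:** Let $\mathrm{LIS}(x)$ be the length of the longest strictly increasing subsequence of $x$. A model *$\varepsilon$-estimates LIS* on a distribution if its answer lies in $(1\pm\varepsilon)\mathrm{LIS}(x)$ with probability at least $2/3$, over the input and the random string.

**Chains:** A *cell* is a point of $\mathbb Z^2$. Its first coordinate is its column, which represents time. Its second coordinate is its row, which represents value. A set of cells is a *weak chain* if it can be listed with both coordinates nondecreasing. It is a *strict chain* if both coordinates strictly increase. We write $\log$ for $\log_2$.

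## 3 Can a Small Mamba Approximate LIS?

We begin with constant accuracy.

**Theorem 1 (Constant relative error).** *There is $c>0$ such that the following holds for all sufficiently large $n$ and all $(\log n)^{-c}\le\varepsilon\le1/64$. There is a distribution on $[n]^n$ on which every $S$-bit recurrent model that $\varepsilon$-estimates LIS satisfies*

$$S\ge(\log n)^{c/\varepsilon}.$$

The proof is in Appendix A.4. Theorem 1 excludes memory $f(\varepsilon)(\log n)^C$ for every function $f$ and every absolute constant $C$.

One could still hope for memory $(\log n)^{\mathrm{poly}(1/\varepsilon)}$. The next theorem excludes this as well.

**Theorem 2 (Doubly exponential dependence on accuracy).** *There are $c,\varepsilon_0>0$ such that the following holds for all sufficiently large $n$ and all $0<\varepsilon\le\varepsilon_0$. There is a distribution on $[n]^n$ on which every $S$-bit recurrent model that $\varepsilon$-estimates LIS satisfies*

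$$S\ge\min\left\{2^{2^{c\varepsilon^{-1/3}}},\ n^{c/\log\log n}\right\}.$$

The proof is in Appendix A.5. In particular, relative error $(c/\log\log n)^3$ requires $n^{c/\log\log n}$ bits.

For Mamba, both theorems bound the product $\ell dd_hp$ from below, whatever the weights and the CoT length. They also apply to approximating the longest common subsequence of a stream and a known string, because $\mathrm{LIS}(x)$ is this quantity for $x$ and $(1,\dots,n)$.

## 4 Amplifying the Memory Requirement

Our inputs present many candidate subsequences at once and reveal only later which one matters. The following definition lists the properties we need.

**Definition 1 (Maze).** An *$(m,N,\beta,w,T)$-maze* consists of a fixed partition of $[T]^2$ into *ordinary* and *guard* positions, a random set $\Gamma\subseteq[T]^2$, and a *route* $R\subseteq\Gamma$ determined by $\Gamma$. Write $\Gamma_{\le t}$ for the first $t$ columns of $\Gamma$. We require:

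- **(M1)** With probability $1/2$ the maze is a *dummy*: $R=\varnothing$, and every weak chain in $\Gamma$ has at most $(1-1/m)N$ cells. Otherwise $R$ is a strict chain of $N$ cells, exactly $\beta N$ of which are guards.
- **(M2)** Suppose $R\ne\varnothing$. Give its cells any weights in $[1-1/m,1]$ and give all other cells of $\Gamma$ weight $1$. Then $R$ has maximum weight among weak chains.
- **(M3)** For every ordinary position $c$ in column $t$ and every set $A$,
$$\Pr[c\in R,\ \Gamma_{\le t}=A]\le\frac1w\Pr[R=\varnothing,\ \Gamma_{\le t}=A].$$

Condition (M2) makes the route robustly optimal. Condition (M3) says that its ordinary cells cannot be recognized when they arrive.

**Theorem 3 (Amplification).** *Suppose an $(m,N,\beta,w,T)$-maze exists for an integer $m\ge16$. For an integer $1\le K\le N/32$, put*

$$q=\left\lceil\frac N{4K}\right\rceil,\qquad k=\left\lceil(24K)^{q/2}\right\rceil,\qquad g=\frac{wq}{2^{18}T},\qquad L=2^9k^2T^2.$$

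*Suppose $g\ge1$, $\varepsilon\le1/(4m)$ and $n\ge9m(4kT)^{2K}$. Then there is a distribution on $[n]^n$ on which $\varepsilon$-estimating LIS requires*

$$S\ge\tfrac1{25}\,g^K(gL)^{-\lfloor4\beta K\rfloor}.$$

The proof occupies Appendices A.1–A.3. Its idea is to fill the cells of many mazes with smaller instances, each of high or low value. Cells off the routes are high, and route cells are mostly low. The model must decide whether some route is entirely high.

Finding one high route cell is insufficient, because this also happens by chance. The model needs about $q$ of them on one route. By (M3), it spends about $w$ evaluations on dummies for each useful evaluation. This work must fit into $T$ columns, so the memory requirement grows by a factor of about $wq/T$. We repeat the construction for $K$ rounds.

Guards enforce the geometry, but they do not enjoy (M3). If their values were constant, they would dilute the gap in every round. We instead fill them with harder instances whose gap is slightly smaller. A typical element of an optimal subsequence lies in a guard in only $\beta K$ rounds, so the penalty is paid only $O(\beta K)$ times. This allows the exponentially many rounds behind Theorem 2.

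## 5 Related Work

**Memory limits of recurrent models:** Jelassi et al. (2024) and Wen et al. (2024) prove state lower bounds for copying and retrieval. Feng et al. (2023) and Yang et al. (2024) developed the DP framework used by Ren et al. Zubić et al. (2026) relate state space models with interleaved CoT to streaming algorithms. Viewing Mamba as a streaming algorithm is therefore standard. Our contribution is the streaming lower bound.

**Streaming LIS:** Hiding a dense row among sparse rows is the idea behind the deterministic bounds of Gál and Gopalan (2007) and Ergün and Jowhari (2008). Our dummies, guards and recursion make such a row costly to find by sampling. Naumovitz and Saks (2015) prove polylogarithmic upper and lower bounds for approximating $n-\mathrm{LIS}$. Li and Zheng (2021) treat small alphabets and common subsequences. Newman and Varma (2021) prove a $(\log n)^{\Omega(\log(1/\varepsilon))}$ bound for nonadaptive queries with additive error, which is a different model.

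**Proof techniques:** We use the information and Hellinger distance methods of Bar-Yossef et al. (2004). Measuring distinguishing power per unit cost, and stopping when a likelihood ratio moves, are ideas used by Ben-David and Blais (2020). Molinaro et al. (2013) use many copies of a problem to force a small error on each copy. Andoni et al. (2010) use recursive substitution for edit distance query bounds.

## 6 Limitations

We do not determine the randomized streaming complexity of LIS. For fixed $\varepsilon$, our bound is polylogarithmic and remains far below the deterministic $\widetilde O(\sqrt n)$ upper bound. We prove nothing new for factor-two approximation or for multiple passes. The hard distributions are specially constructed and the constants are large, so the results do not predict accuracy at practical lengths. The application to Mamba assumes finite precision and no external memory.

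## A Appendix

All distributions below have finite support. Write

$$h^2(P,P')=1-\sum_v\sqrt{P(v)P'(v)}.$$

We use these standard facts: $h$ is a metric, $h^2$ is jointly convex and does not increase under data processing, and total variation distance is at most $\sqrt2\,h$. For a uniform bit $b$ and any random variable $Y$,

$$h^2(Y\mid b=0,\ Y\mid b=1)\le I(b;Y),\tag{1}$$

where information is measured in bits (Bar-Yossef et al., 2004). KL divergence uses natural logarithms.

### A.1 From recurrent models to observers

A *board* of side $D$ is a subset of $[D]^2$ whose cells have labels in $\{0,1\}$. Each column also has an *announcement*, a public symbol that determines its occupied cells. A cell with label $z$ has weight $m-1+z$. Let $\mathrm{val}^-$ and $\mathrm{val}^+$ be the maximum weights of a strict chain and a weak chain.

An *observer* processes the columns in order. Its *view* is the list of announcements and messages so far. After receiving a column's announcement, it samples a message from a distribution $\mathcal K(\pi,z)$. Here $\pi$ is its view and $z$ is the vector of labels in that column. The *price* of a cell $i$ in the column is

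$$\max_z h^2\big(\mathcal K(\pi,z),\mathcal K(\pi,z^{\oplus i})\big),$$

where $z^{\oplus i}$ is $z$ with bit $i$ flipped. The *cost* is the sum of all prices. It is a function of the final view.

A *source* is a pair $\mu=(\mu_0,\mu_1)$ of distributions on boards of side $D$. It has *hardness* $r$ if, for every observer, the laws $\Pi_0,\Pi_1$ of the final view satisfy

$$h^2(\Pi_0,\Pi_1)\le\frac{\mathbb E_{\mu_1}[\mathrm{cost}]}{rD}.$$

**Lemma 1 (Encoding).** *Let $m\ge16$ and $n\ge9mD^2$. There is a randomized encoding of boards as sequences $x\in[n]^n$ that always satisfies $\mathrm{val}^-\le\mathrm{LIS}(x)\le\mathrm{val}^+$. For every deterministic $S$-bit recurrent model, there is an observer of cost at most $SD$ whose view determines the model's answer on $x$.*

*Proof.* Give each row a block of $8m$ consecutive values greater than $1$, with higher rows receiving higher blocks. Split each block into intervals $I_1<J_1<\dots<I_4<J_4$ of length $m$.

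For a cell with label $z$, draw independent uniform bits $a_0,a_1,y$. Set $\sigma=a_y\oplus z$ and $(\xi_1,\xi_2,\xi_3,\xi_4)=(a_0,1-a_0,a_1,1-a_1)$. The cell contributes two parts, both using its row's block.

- The *first part* lists, for $j=4,3,2,1$, the first $j+\xi_j$ values of $I_j$ in increasing order. It always has length $12$.
- The *second part* lists the first $m-1-j^*$ values of $J_{j^*}$ in increasing order, where $j^*=2y+\sigma+1$.

An increasing subsequence uses at most one run of the first part. It can continue from run $j$ into the second part only if $j\le j^*$. Hence the two parts together have LIS equal to $m-1+\xi_{j^*}=m-1+z$.

Encode each column by listing all its first parts and then all its second parts. List the columns in order, and pad the end with ones. The cells visited by an increasing subsequence form a weak chain. Conversely, subsequences from the cells of a strict chain can be concatenated. This proves the bounds on LIS.

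In each column, the observer samples the encoding and continues running the model. Its message is $(Z,y,\sigma)$, where $Z$ is the model's state after all first parts, and $y,\sigma$ are now vectors indexed by the cells. The view then determines the state and the input position at the end of the column. So this is a valid observer, and its final view determines the answer.

Fix the view before the message. Put $b_i=a_{i,y_i}$ and $u_i=a_{i,1-y_i}$. Changing the labels only translates $\sigma=b\oplus z$. The distance defining the price of $i$ is therefore the same for all $z$. It equals $h^2$ between the laws of $(Z,y,b_{-i})$ given $b_i=0$ and given $b_i=1$. By (1), the price is at most

$$I(b_i;Z\mid y,b_{-i})=I(u_i;Z\mid y,b_{-i})\le I(u_i;Z\mid y,b).$$

The equality holds because $y_i$ is uniform and independent of $(a,Z,y_{-i})$. The inequality holds because $u_i$ is independent of $b_i$ given $(y,b_{-i})$.

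The bits $u_i$ are independent given $(y,b)$. So the prices in the column sum to at most $I(u;Z\mid y,b)\le S$. ∎

### A.2 One round of amplification

Fix the maze and parameters of Theorem 3, and put $\delta=(24K)^{-2}$. Then $q\ge8$ and $k=\lceil\delta^{-q/4}\rceil$.

Let $\mu,\nu$ be sources of side $D$. A *batch* is obtained by sampling a maze and replacing each cell by an independent board of side $D$. A maze column becomes a *slot* of $D$ columns. The announcements contain the current maze column and the announcements of the smaller boards.

Off the route, ordinary cells are always drawn from $\mu_1$ and guards from $\nu_1$. On the route we use three variants:

| Batch | Ordinary route cells | Guard route cells |
|---|---|---|
| full | $\mu_1$ | $\nu_1$ |
| sparse | $\delta\mu_1+(1-\delta)\mu_0$ | $\nu_1$ |
| low | $\delta\mu_1+(1-\delta)\mu_0$ | $\nu_0$ |

The variants coincide on dummies.

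Place $4k$ batches consecutively, each entirely below the preceding one. This gives a board of side $D'=4kTD$, in which every weak chain stays inside one batch. We define three distributions on such boards:

- In $\mu'_0$, all batches are low.
- In $\mu'_*$, all batches are sparse.
- In $\mu'_1$, we draw $I$ uniformly from $[k]$. The $I$-th non-dummy batch, if it exists, is full. All other batches are sparse.

Write $\mathrm{Amp}(\mu,\nu)=(\mu'_0,\mu'_1)$.

A source has *profile* $(V,\gamma,\eta)$ if $\mathrm{val}^+\le V$ always holds, and

$$\Pr_{\mu_1}[\mathrm{val}^-<V]\le\eta,\qquad\Pr_{\mu_0}[\mathrm{val}^+>(1-\gamma)V]\le\delta.$$

**Lemma 2 (Gap).** *Suppose $\mu,\nu$ have profiles $(V,\gamma,\eta)$ and $(V,\tilde\gamma,\eta)$, with $\gamma,\tilde\gamma\in[0,1/m]$. Then $\mathrm{Amp}(\mu,\nu)$ has profile $(NV,\gamma',N\eta+e^{-k/2})$, where*

$$\gamma'=\max\left\{0,\ (1-\beta)\gamma+\beta\tilde\gamma-\frac1{4Km}\right\}.$$

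*Proof.* A weak chain in a batch projects to a weak chain in its maze. The latter has at most $N$ cells by (M1) and (M2). Thus $\mathrm{val}^+\le NV$.

By Hoeffding's inequality, there are at least $k$ non-dummy batches except with probability $e^{-k/2}$. Under $\mu'_1$ there is then a full batch. Its route gives $\mathrm{val}^-\ge NV$ except with probability $N\eta$.

Now consider $\mu'_0$. Call a route cell *exceptional* if its board has $\mathrm{val}^+>(1-\gamma)V$, using $\tilde\gamma$ in place of $\gamma$ for guards. Given the maze, these events are independent and have probability at most $2\delta$ each. A route has at least $q$ exceptional cells with probability at most

$$(2e\delta N/q)^q\le(8eK\delta)^q\le\delta^{q/2}.$$

The probability that this happens in some batch is at most $4k\delta^{q/2}\le8\delta^{q/4}\le\delta$.

Otherwise, every route has fewer than $N/(4K)$ exceptional cells. Apply (M2) with weight $1$ on exceptional cells and weights $1-\gamma$ or $1-\tilde\gamma$ on the other route cells. It gives $\mathrm{val}^+\le(1-\gamma')NV$ in each non-dummy batch. Dummies satisfy the same bound by (M1), since $\gamma'\le1/m$. ∎

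For the hardness analysis, put $\varphi(\lambda)=\lambda\ln\lambda-\lambda+1$ and $f(\Lambda)=(1-\sqrt\Lambda)^2$.

**Lemma 3 (Two inequalities).**

*(a) For any distributions $P,P'$,*
$$\mathrm{KL}\big(P\,\|\,\delta P+(1-\delta)P'\big)\le8\ln(1/\delta)\,h^2(P,P').$$

*(b) If $\Lambda\ge1/2$, $\lambda\ge0$ and $u=(\lambda-1)/k$, then*
$$f(\Lambda+u)\le f(\Lambda)+f'(\Lambda)u+\frac{12\varphi(\lambda)}{k\ln k}.$$

*Proof.* (a) For $\lambda\le4$ we have $\varphi(\lambda)\le(\lambda-1)^2\le9f(\lambda)$. For $\lambda\ge4$ we have $\varphi(\lambda)\le\lambda\ln\lambda\le4f(\lambda)\ln\lambda$. The likelihood ratio $\lambda$ of $P$ to the mixture is at most $1/\delta$, so $\varphi(\lambda)\le4\ln(1/\delta)f(\lambda)$. Average under the mixture and use convexity of $h^2$.

(b) A direct calculation gives

$$f(\Lambda+u)-f(\Lambda)-f'(\Lambda)u=\frac{(\sqrt{\Lambda+u}-\sqrt\Lambda)^2}{\sqrt\Lambda}\le3\min\{u^2,|u|\}.$$

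If $\lambda\le\sqrt k$, then $\varphi(\lambda)\ge(\lambda-1)^2/(2\sqrt k)$, because $\varphi''(s)=1/s$. As $\ln k\le2\sqrt k$, this gives $u^2\le4\varphi(\lambda)/(k\ln k)$.

If $\lambda>\sqrt k$, then $\varphi(\lambda)\ge\lambda(\ln k)/4$, because $k\ge e^4$. This gives the same bound on $|u|$. ∎

**Lemma 4 (Hardness).** *If $\mu,\nu$ have hardness $r,\tilde r$, then $\mathrm{Amp}(\mu,\nu)$ has hardness $\min\{gr,\tilde r/L\}$.*

*Proof.* Fix an observer. Subscripts $0,*,1$ refer to $\mu'_0,\mu'_*,\mu'_1$. For a maze cell $c$, let $\mathrm{cost}(c)$ be the total price of the cells in its smaller board.

**Step 1: changing one cell.** Fix the mazes and the view before a slot. Suppose the smaller boards in that slot are independent. Changing the law of one of them, at $c$, from $\mu_1$ to $\mu_0$ changes the law of the slot's view by

$$h^2\le\frac{\mathbb E[\mathrm{cost}(c)]}{rD},\tag{2}$$

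where the expectation is taken before the change.

Indeed, fixing all other boards in the slot gives an observer of the board at $c$. Its prices are at most the original prices, since each maximum is over fewer label vectors. Apply the hardness of $\mu$, and average over the other boards by convexity. The same statement holds for $\nu$ with $\tilde r$.

**Step 2: comparing full and sparse batches.** Fix the view $\pi$ before a batch. Let $F_\pi,G_\pi$ be the laws of that batch's view when it is full and sparse. We claim that

$$\mathrm{KL}(F_\pi\|G_\pi)\le\frac{8\ln(1/\delta)}{wrD}\,\mathbb E_{G_\pi}[\text{cost of the batch}].\tag{3}$$

The maze is part of the batch's view and has the same law in both cases. Condition on it and apply the KL chain rule over slots. Each slot contains at most one route cell, since the route is a strict chain. Lemma 3(a) and (2) give

$$\mathrm{KL}(F_\pi\|G_\pi)\le\frac{8\ln(1/\delta)}{rD}\sum_{c\text{ ordinary}}\mathbb E_{F_\pi}\big[\mathrm{cost}(c)\,\mathbf 1_{c\in R}\big].$$

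In a full batch, the law of each smaller board depends only on its position. So for $c$ in column $t$, the variable $\mathrm{cost}(c)$ is conditionally independent of $\Gamma$ given $\Gamma_{\le t}$. By (M3),

$$\mathbb E_{F_\pi}\big[\mathrm{cost}(c)\,\mathbf 1_{c\in R}\big]\le\frac1w\,\mathbb E_{F_\pi}\big[\mathrm{cost}(c)\,\mathbf 1_{R=\varnothing}\big].$$

Full and sparse batches agree on dummies. We may therefore replace $F_\pi$ by $G_\pi$ on the right. Summing over $c$ proves (3).

**Step 3: hiding the full batch.** Let $\pi_b$ be the view through batch $b$. Let $\lambda_b$ be the likelihood ratio $F_{\pi_{b-1}}/G_{\pi_{b-1}}$ of that batch's view. It is finite, and it equals $1$ on dummies. Let $\alpha_b$ indicate that fewer than $k$ non-dummy batches precede batch $b$.

Averaging over $I$, the likelihood ratio of $\pi_b$ under $\mu'_1$ to that under $\mu'_*$ is

$$\Lambda_b=1+\frac1k\sum_{j\le b}\alpha_j(\lambda_j-1).$$

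On views that are impossible under $\mu'_*$, set $\Lambda_b=1$.

Let $\tau$ be the first $b$ with $\Lambda_b<1/2$, or $4k$ if there is none. Let $C_\tau$ be the cost through batch $\tau$. Each step decreases $\Lambda$ by at most $1/k$, so $\Lambda_\tau\ge1/4$. Hence

$$\mathbb E_*[C_\tau]\le4\,\mathbb E_1[\mathrm{cost}].\tag{4}$$

Let $X$ be $h^2$ between the laws of $\pi_\tau$ under $\mu'_*$ and $\mu'_1$. Then $X=\frac12\mathbb E_*f(\Lambda_\tau)$. Under $\mu'_*$, given $\pi_{b-1}$, the mean of $\lambda_b$ is $1$ and the mean of $\varphi(\lambda_b)$ is the divergence in (3). Summing Lemma 3(b) up to $\tau$ gives

$$X\le\frac{48\ln(1/\delta)}{wrD\,k\ln k}\,\mathbb E_*[C_\tau]\le\frac{768}{wrDkq}\,\mathbb E_1[\mathrm{cost}].\tag{5}$$

The last inequality uses (4) and $\ln k\ge(q/4)\ln(1/\delta)$.

**Step 4: changing the guards.** Modify the observer to send constant messages after batch $\tau$. Its cost is $C_\tau$, and its view determines $\pi_\tau$.

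Fix all mazes. In hybrid $t$, route guards in the first $t$ slots are drawn from $\nu_1$, and later route guards from $\nu_0$. All other cells are drawn as in $\mu'_*$. These hybrids interpolate between $\mu'_0$ and $\mu'_*$.

Hybrids $t-1$ and $t$ both agree with $\mu'_*$ before slot $t$. They also have the same continuation given the view through slot $t$. By (2), $h^2$ between their views is at most the expected cost of slot $t$ under $\mu'_*$, divided by $\tilde rD$.

Apply the triangle inequality and Cauchy–Schwarz over the $4kT$ slots, and then average over the mazes. If $Y$ denotes $h^2$ between the laws of $\pi_\tau$ under $\mu'_*$ and $\mu'_0$, we obtain

$$Y\le\frac{4kT}{\tilde rD}\,\mathbb E_*[C_\tau]\le\frac{16kT}{\tilde rD}\,\mathbb E_1[\mathrm{cost}].\tag{6}$$

**Step 5: removing the stopping rule.** Let $p_i=\Pr_i[\Lambda_\tau<1/2]$ for $i\in\{0,*,1\}$. Since $f(1/2)>1/12$, we have $p_*\le24X$. Therefore $p_1\le p_*/2\le12X$.

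Let $Z$ be $h^2$ between the laws of $\pi_\tau$ under $\mu'_0$ and $\mu'_1$. Then $Z\le2X+2Y$, and data processing gives $\sqrt{p_0}\le\sqrt{p_1}+\sqrt{2Z}$. When $\Lambda_\tau\ge1/2$, the view $\pi_\tau$ is the complete view. Cauchy–Schwarz on the remaining stopped views gives

$$h^2(\Pi_0,\Pi_1)\le Z+\sqrt{p_0p_1}\le2Z+\tfrac32p_1\le22X+4Y.$$

Substituting (5), (6) and $D'=4kTD$ yields

$$h^2(\Pi_0,\Pi_1)\le\left(\frac1{2gr}+\frac L{2\tilde r}\right)\frac{\mathbb E_1[\mathrm{cost}]}{D'}.\qquad∎$$

### A.3 Proof of Theorem 3

We define sources $\mu^{j,i}$ of side $(4kT)^j$ for $0\le j\le K$ and $i\ge-1$.

- For $i\ge0$, the board $\mu^{0,i}_b$ is a single cell with label $b$. This source has hardness $1$ and profile $(m,1/m,0)$.
- Both distributions of $\mu^{j,-1}$ equal $\mu^{j,0}_1$. This source has infinite hardness and gap $0$.
- For $i\ge0$, put $\mu^{j+1,i}=\mathrm{Amp}(\mu^{j,i},\mu^{j,i-1})$.

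By Lemma 4 and induction, $\mu^{j,i}$ has hardness $g^j(gL)^{-i}$ for $i\ge0$. By Lemma 2 and induction, it has a profile $(mN^j,\gamma_{j,i},\eta_j)$ with

$$m\gamma_{j,i}\ge\Pr[\mathrm{Bin}(j,\beta)\le i]-\frac j{4K},\qquad\eta_j=e^{-k/2}\sum_{s<j}N^s.$$

Take $j=K$ and $i=\lfloor4\beta K\rfloor$. Markov's inequality makes the binomial probability at least $3/4$, so the gap is at least $1/(2m)$. We also have $K\ln N\le4K^2q$ and $k\ge(24K)^{q/2}\ge576K^2q$. Hence $\eta_K\le N^Ke^{-k/2}<0.01$. Also $\delta<0.01$.

The hard distribution draws a uniform bit $b$, draws a board from $\mu^{K,i}_b$, and encodes it by Lemma 1. Put $V=mN^K$. Except with probability $0.01$, the LIS equals $V$ when $b=1$ and is at most $(1-2\varepsilon)V$ when $b=0$.

Suppose a model $\varepsilon$-estimates LIS on this distribution. Fix its random string so that its success probability remains at least $2/3$. Since $(1+\varepsilon)(1-2\varepsilon)<1-\varepsilon$, thresholding its answer recovers $b$ with probability at least $2/3-0.01$.

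For the observer of Lemma 1, the two view distributions therefore have total variation distance at least $0.3$. Thus $h^2\ge1/25$. This observer has cost at most $S$ per column, so

$$\frac1{25}\le\frac S{g^K(gL)^{-i}}.\qquad∎$$

### A.4 Proof of Theorem 1

Let $m=\lfloor1/(4\varepsilon)\rfloor\ge16$, and let $\kappa\ge6\ln m$ be an integer.

**Construction.** A *pattern* is a subset of $[18]^2$ with two lanes. Lane $i\in\{0,1\}$ contains the cells

$$(s+2i,\ s+2-2i),\qquad1\le s\le15.$$

A fair bit selects one lane, which also receives its cell with $s=16$. The selected lane is the pattern's route.

Start with one cell and perform $\kappa$ rounds of substitution, each replacing every cell by an independent pattern. The result lies in $[18^\kappa]^2$. Following the selected lanes gives a strict chain with one cell for each address $(s_1,\dots,s_\kappa)\in[16]^\kappa$.

With probability $1/2$, declare the maze a dummy. Otherwise append a diagonal of $\lceil16^\kappa/(m-1)\rceil$ cells above and to the right of the square. The route is then the selected chain followed by this diagonal, and $N$ is its length.

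Every position that substitution can produce has a unique sequence of lanes and a unique address. Call it ordinary if at least $\kappa/2$ of its address digits are at most $13$. All other positions are guards. We may take $T=2\cdot18^\kappa$. Hoeffding's inequality gives

$$\beta\le e^{-2\kappa(5/16)^2}+\frac2m\le\frac3m.$$

**Conditions (M1) and (M2).** Along a weak chain in a pattern, $s$ strictly increases, and changing lanes skips a value of $s$. So the route is the pattern's only weak chain with $16$ cells.

We prove (M2) for the square by induction on $\kappa$. If a chain visits $16$ top-level cells, it visits exactly the selected lane, and we sum the inductive bounds. Otherwise it has at most $15\cdot16^{\kappa-1}\le(1-1/m)16^\kappa$ cells. Its weight is then at most that of the selected chain.

Appending the diagonal preserves (M2). In a dummy, chains have at most $16^\kappa\le(1-1/m)N$ cells, which gives (M1).

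**Condition (M3).** Sample in advance the bits of all potential patterns. Consider an ordinary position $c$ in column $t$. It belongs to the route only if the maze is not a dummy and every enclosing pattern selects the lane containing $c$.

If an address digit is at most $13$, then $c$ lies in the first $15$ columns of that pattern. The pattern's bit affects only later columns. Thus at least $\kappa/2$ of the required bits, together with the dummy coin, are independent of $\Gamma_{\le t}$. This proves (M3) with $w=2^{\kappa/2}$.

**Parameters.** Take $K=\lfloor m/16\rfloor$. Then $1\le K\le N/32$, $\lfloor4\beta K\rfloor=0$ and $q\ge4\cdot16^\kappa/m$. Since $8\sqrt2/9>5/4$,

$$g\ge\frac{(5/4)^\kappa}{2^{17}m},\qquad\log\big(9m(4kT)^{2K}\big)=O(16^\kappa\log m).$$

Choose $\kappa=\lfloor\frac18\log\log n\rfloor$, so that $16^\kappa\le\sqrt{\log n}$. Suppose $\varepsilon\ge(\log n)^{-c}$ with $c$ sufficiently small. For large $n$, we then have $\kappa\ge6\ln m$ and $g\ge(5/4)^{\kappa/2}$, and the length condition of Theorem 3 holds. That theorem gives

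$$S\ge g^K/25=(\log n)^{\Omega(1/\varepsilon)}.$$

Decreasing $c$ if necessary completes the proof. ∎

### A.5 Proof of Theorem 2

We need an exponentially long maze in which $w/T$ is constant and $\beta$ is small. Let $C\ge136$ be an integer constant, fixed below. For a large integer $\kappa$, put

$$m=C\kappa^3,\qquad a=C\kappa^2.$$

Describe cells by a *level* $s$ and an *offset* $u$. The cell $(s,u)$ lies in column $2s-u$ and row $2s+u$. Consecutive cells of a weak chain satisfy

$$\Delta s\ge1,\qquad|\Delta u|\le2\Delta s.\tag{7}$$

A sequence with $\Delta s=1$ and $|\Delta u|\le1$ is a strict chain.

**Construction.** Set $W_0=0$ and $\ell_0=a$, and define

$$e_j=4+\lceil2^{j+4}/\kappa\rceil,\qquad d_j=W_j+e_j,\qquad W_{j+1}=W_j+d_j,\qquad\ell_{j+1}=2\ell_j+8d_j.$$

For $j\le\kappa$ we have $W_j=2^j\sum_{i<j}e_i2^{-i-1}\le13\cdot2^j$. It follows that

$$e_j\le21\cdot2^j,\qquad d_j\le34\cdot2^j,\qquad\ell_j\le(a+136j)2^j\le2a2^j\le me_j/8.\tag{8}$$

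A *track of order $j$* will occupy levels $1,\dots,\ell_j$ and offsets $|u|\le W_j$. Its route has one cell per level and ends at offset $0$. A track of order $0$ consists of the ordinary cells $(1,0),\dots,(a,0)$.

A *fork of order $j$*, with $d=d_j$, has four consecutive pieces:

1. Guards $(s,\pm s)$ for $1\le s\le d$.
2. Two independent tracks of order $j$, translated by $(d,d)$ and $(d,-d)$.
3. Guards $(s,\pm d)$ for $\ell_j+d<s\le\ell_j+3d$.
4. Guards $(\ell_j+3d+i,\ \sigma(d-i))$ for $1\le i\le d$, where $\sigma$ is an independent fair sign.

The fork's route follows side $\sigma$. A track of order $j+1$ consists of two independent forks of order $j$ in succession.

The maze contains $a$ independent tracks of order $\kappa$, called *lanes*, centered at offsets $-2d_\kappa i$ for $i\in[a]$. With probability $1/2$ it is a dummy. Otherwise a uniformly chosen lane is extended by $e_\kappa$ guards at its center offset. The route is that lane's route followed by the extension.

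Thus $N=\ell_\kappa+e_\kappa$, and the route has exactly $a2^\kappa$ ordinary cells. The ordinary positions do not depend on any random choice. By (8), after translation we may take

$$T=80a2^\kappa,\qquad a2^\kappa\le N\le3a2^\kappa,\qquad\beta\le\frac{157\kappa}a=\frac{157}{C\kappa}.$$

**Condition (M1).** In a dummy, a weak chain has at most $\ell_\kappa$ cells. By (8), this is at most $(1-1/m)N$.

**Condition (M2).** A *dead branch* is either an unchosen lane or the unchosen side of a fork traversed by the route. Each off-route cell belongs to exactly one dead branch.

Given a weak chain, split its off-route cells into maximal runs of consecutive chain cells in the same dead branch. We claim that a run of $\rho$ cells is immediately followed by at least $\rho/(m-1)$ levels of $[N]$ that the chain skips.

First suppose the branch is an unchosen lane. Then $\rho\le me_\kappa/8$. Every cell outside the lane differs in offset by at least $2e_\kappa$ from every cell in it. Whether the chain moves elsewhere or ends, it skips at least $e_\kappa-1$ levels. This proves the claim for lanes.

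Now suppose the branch belongs to a fork of order $j$, and use that fork's coordinates. Let $s_0$ be the level of the run's last cell, and put $v=\min\{s_0,e_j\}$. That cell has $\sigma u\le-v$. By (8),

$$\rho\le s_0\le\ell_{j+1}/2\le2a2^j\le me_j/8.$$

It therefore suffices to find $v/4$ skipped levels.

If the chain ends, or its next cell is beyond the fork's levels, it skips at least $d_j\ge v$ levels. Otherwise the next cell has one of two forms:

- It is on the chosen side of the fork, where $\sigma u\ge0$.
- It is in another lane, or in the opposite track of an enclosing fork. Then its offset differs by at least $2e_j$.

In both cases $|\Delta u|\ge v$, so (7) forces at least $v/2-1$ skipped levels. At least one level is always skipped. For $v\ge3$ this follows from (7). For $v\le2$, we have $s_0=v$, and the chosen side at the next level is at distance $2s_0+1\ge3$. Since $\max\{1,v/2-1\}\ge v/4$, the claim follows.

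Now compare the chain with the route level by level. A run of $\rho$ cells gains at most $\rho/m$. The skipped levels after it lose at least $(1-1/m)\rho/(m-1)=\rho/m$. Different runs are followed by disjoint sets of skipped levels. This proves (M2).

**Condition (M3).** In a fork's coordinates, both tracks lie in columns at most $2\ell_j+4d_j$. The sign affects only the fourth piece, whose columns exceed $2\ell_j+5d_j$. Hence, for an ordinary cell $c$ in column $t$, none of its $\kappa$ enclosing signs affects $\Gamma_{\le t}$.

The extension of the lane containing $c$ also comes after column $t$, because some possible route contains both. Choosing this lane and choosing a dummy therefore give the same law of $\Gamma_{\le t}$. These choices have probabilities $1/(2a)$ and $1/2$. The cell is on the route exactly when its lane is chosen and all $\kappa$ signs point to it. So (M3) holds with $w=a2^\kappa$.

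**Parameters.** Take $K=\lfloor N/2^{28}\rfloor$. For large $\kappa$ we have $2^{26}\le q\le2^{27}$, and so $2\le g\le7$.

Once $\kappa$ is large in terms of $C$, we also have $N,T\le4^\kappa$. Thus $\log(gL)\le C_1\kappa$ for a constant $C_1$ independent of $C$. Fix $C\ge1256C_1$. Then

$$4\beta K\log(gL)\le K/2.$$

Theorem 3 now gives

$$S\ge2^{K/2}/25=2^{\Omega(\kappa^22^\kappa)}$$

whenever $4C\kappa^3\le1/\varepsilon$ and $C_2\kappa^32^\kappa\le\log n$, where $C_2\ge1$ is another constant.

Choose the largest $\kappa$ satisfying both conditions. It is large enough for the argument above when $\varepsilon_0$ is small and $n$ is large.

If $\kappa+1$ violates the first condition, then $\kappa=\Omega(\varepsilon^{-1/3})$. This gives the doubly exponential bound.

If $\kappa+1$ violates the second, then $\kappa^32^\kappa=\Omega(\log n)$ and $\kappa\le\log\log n$. Hence $\kappa^22^\kappa=\Omega(\log n/\log\log n)$, which gives $S\ge n^{\Omega(1/\log\log n)}$. ∎
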